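\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\hd}{d_{\Delta}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\T}{\top}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}

\newtheorem{thm}{Theorem}
\newtheorem{prob}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{A short summation proof of the dissipativity-based static output feedback theorem for discrete-time LTI systems with time-varying input delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alves Lima and Madeira gave linear matrix inequalities whose solutions, when they exist, provide a stabilizing static output feedback gain for a discrete-time linear plant with an input delay varying arbitrarily between known positive integer bounds. This note gives a short, self-contained proof of their theorem under the same hypotheses. One quadratic form is summed along the trajectory: the matrix inequalities make it negative, while its partial sums, started in the past, are nonnegative. No Lyapunov-Krasovskii functional is constructed, Finsler's Lemma is not used, and the triangle inequality takes the place of the reciprocally convex lemma. The proof also shows that the same hypotheses give uniform exponential stability, both for the designed gain and for the gain whose entries all equal the tuning scalar of the conditions.

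\medskip
\noindent\emph{Key words:} Static output feedback; Time-varying delays; Discrete-time systems; Dissipativity-based control; Summation inequalities.
\end{abstract}

\section{Introduction}

Stabilization by static output feedback (SOF) is a nonconvex problem already for linear time-invariant (LTI) plants without delay. Much of the literature therefore looks for sufficient conditions in the form of linear matrix inequalities (LMIs). Surveys are given by \citet{Syrmos} and \citet{Sadabadi}.

For delayed systems, such conditions are usually justified by a Lyapunov-Krasovskii functional (LKF) \citep{Fridman}. A standard discrete-time criterion is that of \citet{SGF}, who bound the forward difference of an LKF with a Wirtinger-type summation inequality and the reciprocally convex lemma of \citet{Park}. Another proof of that lemma is given by \citet{SGL}. A second tradition describes the delay by quadratic constraints that hold after integration or summation over time \citep{MR,Kao,PS}.

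SOF design with delay has been studied by, among others, \citet{Du}, \citet{Barreau} and \citet{Braghini}. For discrete-time plants with a bounded time-varying input delay, \citet[Theorem~5]{LM} obtained non-iterative LMI conditions by joining the dissipativity approach of \citet{Madeira} to the criterion of \citet{SGF}. Their proof is the only earlier one known to us. It introduces a delayed notion of dissipativity, takes a three-part LKF as storage function, applies Finsler's Lemma twice, and concludes by the Lyapunov-Krasovskii theorem. Its central estimate, the bound on the forward difference of the LKF, is referred to \citet{SGF} and rests on the two inequalities named above.

This note proves the same theorem directly, with every estimate included. We attach to each trajectory a scalar sequence $q(k)$ such that $q(k)\le-\varepsilon|x(k)|^2$ for $k\ge0$ and $\sum_{k\le N}q(k)\ge0$ for all $N$. The state is then square summable. Besides telescoping, only the Bessel, triangle and Cauchy-Schwarz inequalities in Euclidean space are needed. The conditions are those of \citet{LM}, the augmented vectors come from their proof and from \citet{SGF}, and the idea of summing over a finite horizon is borrowed from the quadratic constraint literature. The contribution is the shorter route through them.

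\medskip
\noindent\textbf{Notation.} $\mathbb{S}_n^+$ is the set of symmetric positive definite $n\times n$ matrices, and $\prec$, $\preceq$ are the usual orders on symmetric matrices. The Euclidean norm is $|v|$, and $|v|_Y=(v^\T Yv)^{1/2}$ for $Y\succ0$. We write $\He\{Y\}=Y+Y^\T$, $\col$ for vertical stacking, $\diag$ for a block-diagonal matrix, $\ones$ for a matrix of ones, and $\star$ for a block determined by symmetry. Empty sums are zero.

\section{Problem formulation}

The plant is
\begin{equation*}
x(k+1)=Ax(k)+Bu(k-d(k)),\qquad y(k)=Cx(k),
\end{equation*}
with $x(k)\in\reals^n$, $u(k)\in\reals^m$ and $y(k)\in\reals^p$. Integers $1\le d_m\le d_M$ are given, and every integer sequence with $d_m\le d(k)\le d_M$ is called an \emph{admissible delay}. The feedback $u(k)=Ky(k)$ leads to the closed loop
\begin{equation}\label{cl}
\begin{cases}
x(k+1)=Ax(k)+BKCx(k-d(k)), & k\ge0,\\
x(k)=\phi(k), & -d_M\le k\le0.
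\end{cases}
\end{equation}
\citet{LM} address the following question.

\begin{prob}\label{prob}
From $A$, $B$, $C$, $d_m$ and $d_M$, form LMIs each of whose solutions yields a gain $K$ making \eqref{cl} asymptotically stable for all admissible delays.
\end{prob}

They also take $(A,B)$ to be controllable. This will not be needed.

\section{Theoretical preliminaries}

\subsection{Stability of time-delayed systems}

Let $\|\phi\|^2=\sum_{k=-d_M}^0|\phi(k)|^2$. We shall prove that
\begin{equation}\label{l2}
\sum_{k=0}^{\infty}|x(k)|^2\le c\,\|\phi\|^2,
\end{equation}
with $c>0$ independent of $\phi$ and of the admissible delay. This gives $|x(k)|\le\sqrt c\,\|\phi\|$ and $x(k)\to0$, which is asymptotic stability.

\subsection{Two summation inequalities}

Let $f:\integers\to[0,\infty)$ vanish for all sufficiently negative arguments, and let $j\ge0$ be a fixed integer. We call $f(k)-f(k-j)$ a \emph{shift difference}. Its partial sums are nonnegative:
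\begin{equation}\label{shift}
\sum_{k\le N}\bigl(f(k)-f(k-j)\bigr)=\sum_{N-j<k\le N}f(k)\ge0.
\end{equation}

For a sequence $x:\integers\to\reals^n$ and integers $a\le b$, put $\eta(i)=x(i)-x(i-1)$ and
\begin{equation*}
v(a,b)=\frac{1}{b-a+1}\sum_{j=a}^bx(j),\qquad
\Omega(a,b)=\begin{bmatrix}x(b)-x(a)\\ x(b)+x(a)-2v(a,b)\end{bmatrix}.
\end{equation*}
Set $\gamma(0)=\gamma(1)=1$ and $\gamma(\ell)=(\ell+1)/(\ell-1)$ for $\ell\ge2$. The next inequality is due to \citet{SGF}. Reading such bounds as cases of Bessel's inequality is also a known idea; see, for instance, \citet{SG}.

\begin{lem}\label{bessel}
For $Z\in\mathbb{S}_n^+$ and $\ell=b-a\ge0$,
\begin{equation*}
|\Omega(a,b)|^2_{\diag(Z,\,3\gamma(\ell)Z)}\le\ell\sum_{i=a+1}^b|\eta(i)|_Z^2.
\end{equation*}
\end{lem}

\begin{proof}
For $\ell\le1$ the second block of $\Omega$ vanishes and equality holds, so let $\ell\ge2$. Shifting time and treating each coordinate of $Z^{1/2}x$ separately, we may take $a=0$, $n=1$ and $Z=1$. Averaging the identity $x(\ell)+x(0)-2x(j)=\sum_{i=j+1}^{\ell}\eta(i)-\sum_{i=1}^{j}\eta(i)$ over $j=0,\dots,\ell$ gives
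\begin{equation*}
\Omega(0,\ell)=\col\Bigl(\sum_{i=1}^\ell\eta(i),\ \sum_{i=1}^\ell t_i\eta(i)\Bigr),\qquad t_i=\frac{2i-\ell-1}{\ell+1}.
\end{equation*}
The vectors $\ones$ and $t$ are orthogonal in $\reals^\ell$. Since $\sum_{i=1}^\ell(2i-\ell-1)^2=\ell(\ell^2-1)/3$, their squared norms are $\ell$ and $\ell/(3\gamma(\ell))$. The claim is Bessel's inequality for these two vectors.
\end{proof}

\section{Main results}

We first recall the conditions of \citet{LM} and then give the proof.

\subsection{Controller design}

Let $\hd=d_M-d_m$, and let $e_1,\dots,e_8\in\reals^{n\times8n}$ be the block rows of $I_{8n}$. In this notation the constant matrices of \citet{LM} are
\begin{align*}
F_1&=\col\bigl(e_2,\ (d_m+1)e_6-e_2,\ (1-d_m)e_7+(d_M+1)e_8-e_4-e_3\bigr),\\
F_2&=\col\bigl(e_1,\ (d_m+1)e_6-e_3,\ (1-d_m)e_7+(d_M+1)e_8-e_4-e_5\bigr),\\
F(d)&=\col\bigl(0,\ 0,\ d(e_7-e_8)\bigr),\qquad F_3=e_1-e_2,\qquad F_s=\col(e_2-e_3,\ e_2+e_3-2e_6),\\
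F_\Psi&=\col(e_4-e_5,\ e_4+e_5-2e_8,\ e_3-e_4,\ e_3+e_4-2e_7),\\
\Gamma^\perp&=\col\bigl(\begin{bmatrix}A&0_{n\times6n}&B\end{bmatrix},\ I_{7n+m}\bigr).
\end{align*}
The decision variables, listed in the theorem below, enter through
\begin{gather*}
W=\diag(0,W_1,W_2-W_1,0,-W_2,0,0,0),\\
\mathscr Z_1=\diag(Z_1,3\gamma(d_m)Z_1),\qquad \mathscr Z_2=\diag(Z_2,3Z_2),\\
\Psi_z=\begin{bmatrix}\mathscr Z_2&X\\ \star&\mathscr Z_2\end{bmatrix},\qquad
\Upsilon=-\begin{bmatrix}e_4^\T C^\T QCe_4&e_4^\T C^\T S\\ \star&R\end{bmatrix},
\end{gather*}
and $\overline\Phi(d)=\diag(\Phi(d),0_{m\times m})$, where
\begin{equation}\label{Phi}
\begin{split}
\Phi(d)={}&F_2^\T PF_2-F_1^\T PF_1+\He\{F(d)^\T P(F_2-F_1)\}+W\\
&+F_3^\T(d_m^2Z_1+\hd^2Z_2)F_3-F_s^\T\mathscr Z_1F_s-F_\Psi^\T\Psi_zF_\Psi.
\end{split}
\end{equation}
The supply rate is $w(u,y)=y^\T Qy+2y^\T Su+u^\T Ru$. Their answer to Problem~\ref{prob} is as follows.\footnote{The original statement prints the size of $W_1,W_2,Z_1,Z_2$ as $m$. The formulas require size $n$, which is also the size used in the original proof.}

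\begin{thm}[{\citealp[Theorem~5]{LM}}]\label{main}
Let $\rho\in\reals$ and $K_0=\rho\ones_{m\times p}$. Suppose that $P\in\mathbb S_{3n}^+$, $W_1,W_2,Z_1,Z_2\in\mathbb S_n^+$, $R\in\mathbb S_m^+$, $Q=Q^\T\in\reals^{p\times p}$, $S\in\reals^{p\times m}$ and $X\in\reals^{2n\times2n}$ satisfy
\begin{equation}\label{lmi1}
\Psi_z\succ0,\qquad(\Gamma^\perp)^\T\bigl(\overline\Phi(d)+\Upsilon\bigr)\Gamma^\perp\prec0\quad\text{for }d\in\{d_m,d_M\},
\end{equation}
\begin{equation}\label{lmi2}
\begin{bmatrix}Q+\He\{SK_0\}&\star\\ RK_0&-R\end{bmatrix}\prec0.
\end{equation}
Then \eqref{cl} with $K=-R^{-1}S^\T$ is asymptotically stable for every admissible delay.
\end{thm}

\begin{proof}
Take a solution of \eqref{cl}, and set $x(k)=0$ for $k<-d_M$ and $d(k)=d_m$ for $k<0$. For every $k\in\integers$, writing $d=d(k)$, define $q(k)=\xi^\T\Phi(d)\xi$, where
\begin{equation*}
\begin{split}
\xi=\col(\xi_1,\dots,\xi_8)=\col\bigl(&x(k+1),\ x(k),\ x(k-d_m),\ x(k-d),\ x(k-d_M),\\
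&v(k-d_m,k),\ v(k-d,k-d_m),\ v(k-d_M,k-d)\bigr).
\end{split}
\end{equation*}
We show that, for some $\varepsilon>0$ independent of the solution and of the delay,
\begin{align}
q(k)&\le-\varepsilon|x(k)|^2&&\text{for all }k\ge0,\label{upper}\\
\sum_{k\le N}q(k)&\ge0&&\text{for all }N\ge0.\label{lower}
\end{align}
Together these give $\varepsilon\sum_{k=0}^N|x(k)|^2\le\sum_{k<0}q(k)$. The last sum has finitely many nonzero terms, and it involves only the delay $d_m$ and the values $x(l)$ with $l\le0$. It is thus a fixed quadratic form in $\phi$, so \eqref{l2} and the theorem follow.

\medskip
\noindent\emph{Proof of \eqref{upper}.}
Multiply \eqref{lmi2} by $\col(I,K)$ on the right and by its transpose on the left. As $S^\T=-RK$, the result is $Q-K^\T RK\prec0$. Hence
\begin{equation}\label{supply}
w(Ky,y)=y^\T(Q-K^\T RK)y\le0\qquad\text{for all }y.
\end{equation}
The second matrix in \eqref{lmi1} is affine in $d$, so it is $\preceq-\varepsilon I$ on all of $[d_m,d_M]$ for some $\varepsilon>0$. For $k\ge0$, evaluate it at $z=\col(\xi_2,\dots,\xi_8,KC\xi_4)$. Equation \eqref{cl} says that $\Gamma^\perp z=\col(\xi,KC\xi_4)$, and therefore
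\begin{equation*}
q(k)\le w(KC\xi_4,C\xi_4)-\varepsilon|z|^2\le-\varepsilon|x(k)|^2.
\end{equation*}

\noindent\emph{Proof of \eqref{lower}.}
We bound $q(k)$ from below, for every $k\in\integers$, by shift differences. The dynamics play no part here. By the definition of $v$,
\begin{equation*}
(d_m+1)\xi_6=\sum_{l=k-d_m}^{k}x(l),\qquad
(d-d_m+1)\xi_7+(d_M-d+1)\xi_8-\xi_4=\sum_{l=k-d_M}^{k-d_m}x(l).
\end{equation*}
Hence $(F_1+F(d))\xi=\sigma(k)$ and $(F_2+F(d))\xi=\sigma(k+1)$, where
\begin{equation*}
\sigma(k)=\col\Bigl(x(k),\ \sum_{l=k-d_m}^{k-1}x(l),\ \sum_{l=k-d_M}^{k-d_m-1}x(l)\Bigr).
\end{equation*}
So the terms of \eqref{Phi} containing $P$ contribute $|\sigma(k+1)|_P^2-|\sigma(k)|_P^2$ to $q(k)$.

Next consider the last two terms of \eqref{Phi}. Since $F_s\xi=\Omega(k-d_m,k)$, Lemma~\ref{bessel} gives
\begin{equation*}
|F_s\xi|^2_{\mathscr Z_1}\le d_m\sum_{j=1}^{d_m}|\eta(k+1-j)|^2_{Z_1}.
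\end{equation*}
Likewise $F_\Psi\xi=\col(\Omega',0)+\col(0,\Omega'')$, with $\Omega'=\Omega(k-d_M,k-d)$ and $\Omega''=\Omega(k-d,k-d_m)$. Let $E'$ and $E''$ be the sums of $|\eta(k+1-j)|_{Z_2}^2$ over $d<j\le d_M$ and over $d_m<j\le d$, respectively. The triangle inequality for the norm $|\cdot|_{\Psi_z}$, Lemma~\ref{bessel} with $\gamma\ge1$, and the Cauchy-Schwarz inequality give, in turn,
\begin{equation}\label{triangle}
|F_\Psi\xi|_{\Psi_z}\le|\Omega'|_{\mathscr Z_2}+|\Omega''|_{\mathscr Z_2}
\le\sqrt{(d_M-d)E'}+\sqrt{(d-d_m)E''}\le\sqrt{\hd(E'+E'')}.
\end{equation}
Inserting these facts and $F_3\xi=\eta(k+1)$ into \eqref{Phi}, we obtain
\begin{align*}
q(k)\ge{}&\bigl(|\sigma(k+1)|_P^2-|\sigma(k)|_P^2\bigr)\\
&+\bigl(|x(k)|^2_{W_1}-|x(k-d_m)|^2_{W_1}\bigr)+\bigl(|x(k-d_m)|^2_{W_2}-|x(k-d_M)|^2_{W_2}\bigr)\\
&+d_m\sum_{j=1}^{d_m}\bigl(|\eta(k+1)|^2_{Z_1}-|\eta(k+1-j)|^2_{Z_1}\bigr)\\
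&+\hd\sum_{j=d_m+1}^{d_M}\bigl(|\eta(k+1)|^2_{Z_2}-|\eta(k+1-j)|^2_{Z_2}\bigr).
\end{align*}
The varying delay has disappeared from the right-hand side, and each bracket is a shift difference. Thus \eqref{shift} proves \eqref{lower}.
\end{proof}

The argument relates to the earlier one as follows. The nonnegative remainders discarded through \eqref{shift} add up to the LKF of \citet{SGF} at time $N+1$. Only their sign matters, so the functional need not be found, differenced or fed into a stability theorem, and no notion of dissipativity has to be defined. The two applications of Finsler's Lemma become evaluations of the given LMIs at $\col(I,K)$ and at $z$. Line \eqref{triangle} does the work of the reciprocally convex lemma: $X$ drops out at its first step, and since it never divides by an interval length, the cases $d=d_m$, $d=d_M$ and $d_m=d_M$ need no separate treatment. The one delay-specific inequality retained is Lemma~\ref{bessel}, whose constants are part of the statement of the theorem.

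The gain entered the proof only through the sign in \eqref{supply}. This yields a stronger conclusion.

\begin{cor}\label{cor}
Let matrices as in Theorem~\ref{main} satisfy \eqref{lmi1}, and let $K$ be any gain with $w(Ky,y)\le0$ for all $y$. Then \eqref{cl} is exponentially stable, uniformly over the admissible delays. If \eqref{lmi2} holds as well, this applies both to $K=-R^{-1}S^\T$ and to $K=K_0=\rho\ones_{m\times p}$.
\end{cor}

\begin{proof}
The proof of Theorem~\ref{main} gives \eqref{l2}. We pass to exponential decay by a standard argument in the spirit of \citet{Datko}. For $k\ge0$ let $T(k)=\sum_{j\ge k-d_M}|x(j)|^2$. Time shifts of admissible delays are admissible, so \eqref{l2} can be applied from time $k$ on. It gives $T(k+d_M+1)\le c\,\bigl(T(k)-T(k+d_M+1)\bigr)$. As $T$ is nonincreasing and $T(0)\le(1+c)\|\phi\|^2$,
\begin{equation*}
|x(k)|^2\le T(k)\le(1+c)\Bigl(\frac{c}{1+c}\Bigr)^{\lfloor k/(d_M+1)\rfloor}\|\phi\|^2.
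\end{equation*}
Under \eqref{lmi2}, the gain $-R^{-1}S^\T$ qualifies by \eqref{supply}. So does $K_0$, because the quadratic form of \eqref{lmi2} at $\col(y,K_0y)$ equals $w(K_0y,y)$.
\end{proof}

Corollary~\ref{cor} contains the analysis result of \citet[Corollary~6]{LM}, whose additional LMI gives $w(Ky,y)\le0$ when evaluated at $\col(y,Ky)$. It also explains the role of $\rho$: the design conditions can be feasible only if $\rho\ones_{m\times p}$ is already a stabilizing gain.

\section{Numerical example}

The last observation can be illustrated with the networked control example in \citet[Section~5]{LM}. We rely on the feasibility reported there and have not repeated the computations. Nothing above depends on them.

For output feedback, the choice $\rho=-0.15$ is reported to give $K=-0.1498$ for $1\le d(k)\le19$. By Corollary~\ref{cor}, the same solution of the LMIs certifies exponential stability on that range for the gain $-0.15$ itself. For state feedback, $\rho=-0.16$ is reported to give $K=\begin{bmatrix}-0.2260&-0.1656\end{bmatrix}$ for $1\le d(k)\le21$. That solution then also certifies $K_0=\begin{bmatrix}-0.16&-0.16\end{bmatrix}$.

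\section{Conclusion}

The SOF theorem of Alves Lima and Madeira follows from two properties of one scalar sequence. Substitution into the LMIs bounds it above by $-\varepsilon|x(k)|^2$ for $k\ge0$, and elementary Euclidean inequalities bound it below by telescoping terms. Whenever the LMIs are feasible, the same argument gives exponential stability, uniformly over the admissible delays, for the designed gain and for $\rho\ones_{m\times p}$.

\end{document}
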